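# The Novelty Capacity of MDL-Guided Sampling in Fixed Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

MDL-guided sampling, introduced by Nakagawa and Yamanishi, adds a novel and reliable latent community to a graph. We determine how many such communities can exist when they must also be novel relative to one another. We call a community reliable if coding it with a reference density, such as the fitted mixture, wastes at most $R$ nats per node. (The original reliability score, read literally, does not depend on the generated points.) For latent dimension $d$, novelty threshold $0<\epsilon\le1$ and $R\ge1$, the number is
$$O\big(\epsilon^{-(d+2)/2}Re^{R}\big)\ \text{ for von Mises–Fisher–Gaussian components},\qquad O\big(\epsilon^{-d(d+3)/4}e^{dR}\big)\ \text{ for Gaussian components}.$$
The constants depend only on $d$, whatever the reference density. A single existing component attains both orders once $R$ exceeds a constant. An adaptive sampler with proposals from the component family needs a number of trials exponential in the community size to exceed these orders by a large constant factor. The main tool is an endpoint bound on the number of separated Gaussians within a given Bhattacharyya distance of an arbitrary density.

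## 1 Introduction

### 1.1 Motivation

Nakagawa and Yamanishi [1] generate new graph communities by rejection sampling in a latent space. A candidate is kept if description lengths show that it differs from every existing component (*novelty*) and fits the existing mixture (*reliability*). They bound the error of each test separately. The number $m$ of outputs is a free input of their algorithm, and its running time is linear in $m$.

Outputs that repeat one another, however, contain only one new community. Once an output joins the graph, the novelty condition itself asks later outputs to differ from it. We therefore study the *novelty capacity*: the largest number of reliable communities that are pairwise novel. It limits what a better proposal distribution could achieve.

One might expect the capacity to be unbounded over graphs. The component families are not compact, and a mixture of many overlapping components could accommodate communities of many positions, scales and shapes. We show that, for a given budget per generated node, no mixture beats a single component by more than a constant factor.

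### 1.2 Significance and Novelty

Throughout, $d$ is fixed, $0<\epsilon\le1$, $R\ge1$, and reliability is defined as in Section 4.

A) *The Order of the Capacity.* For large $R$, the largest capacity grows as $Re^R$ in the main model of [1] and as $e^{dR}$ in the Gaussian model. The upper and lower bounds match in both $\epsilon$ and $R$, up to constants depending on $d$.

B) *An Endpoint Packing Inequality.* For any density on $\mathbb R^d$, only $O(t^{-2d})$ Gaussians at constant pairwise Hellinger distance can have Bhattacharyya coefficient at least $t$ with it. The exponent is optimal and there is no logarithmic loss.

C) *A Lower Bound on Sampling Time.* Suppose each candidate consists of $n'\ge d+1$ independent draws from an adaptively chosen member of the component family. Exceeding a constant multiple of the capacity bound by a factor $K$, with probability $1/2$, takes at least $K^{n'/(2d)}/2$ trials.

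D) *A Limit on Growth.* The same order bounds the number of rounds when each output is added to the mixture and the budget per generated node stays fixed.

### 1.3 Related Work

The closest works are [1] and its predecessor [2], which states the two conditions with Kullback–Leibler divergences. Neither bounds the number of mutually novel outputs. The use of Fisher volume to count distinguishable distributions goes back to [3].

List-decodable learning counts separated Gaussians $q$ under the stronger constraint $\alpha q\le p$. For identity covariance, dimension-free bounds are given in [4, 5]. For unknown covariance, see [6, 7]. As far as we know, the optimal exponent of $1/\alpha$ for unknown covariance, fixed dimension and small error had not been determined. Our results give it as $d$, but they are not dimension-free.

Benoist and Kobayashi [8] compute integrability exponents of matrix coefficients. For $SL_{d+1}$ acting on $\mathbb R^{d+1}$, their formula gives the same number $2d$. Their statement concerns exponents above $2d$ and a dense set of functions. We need the endpoint, for the affine group, uniformly over densities.

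Three ideas in the proofs are borrowed. Parametrizing a hyperplane by $d$ points is the Blaschke–Petkantschin device used for Radon transforms [9]. The $N\log N$ estimate in Appendix C.2 adapts estimates for tensor-product Haar systems [10, 11]. Theorem 5.4 uses the be-the-leader argument [12].

## 2 Overall Flow of Repeated Novelty Generation

We consider the following procedure.

1) *Modeling step*: The $n$ nodes of a graph are embedded, and a reference density $p$ is obtained from the embedded points.

2) *Sampling step*: In each trial, the generator chooses a component density $q$, possibly at random and using all earlier trials. It draws a candidate $\boldsymbol z'$ of $n'$ independent points from $q$. For fixed $n'$, this includes the proposal of [1].

3) *Selection step*: A set of reliable and pairwise novel candidates is kept.

4) *Decoding step*: The kept candidates are decoded into graphs.

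Our results concern steps 2 and 3, and make no assumption on the encoder or decoder.

## 3 Latent Mixture Modeling

Let $\mathcal F$ be one of the two component families of [1]. We write $\nu$ for its number of parameters and attach to it a function $\Phi$ on $[1,\infty)$.

| Family | Members | $\nu$ | $\Phi(R)$ |
|---|---|---|---|
| Gaussian, $d\ge1$ | $N(\mu,\Sigma)$ on $\mathbb R^d$ | $d(d+3)/2$ | $e^{dR}$ |
| vMF–Gaussian, $d\ge2$ | $N(a,\sigma^2)\otimes\mathrm{vMF}(\mu,\lambda)$ on $\mathbb R\times\mathbb S^{d-1}$ | $d+2$ | $Re^R$ |

The von Mises–Fisher (vMF) density is proportional to $e^{\lambda\mu^\top\phi}$, with $|\mu|=1$ and $\lambda\ge0$. The parameters are otherwise unrestricted. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. We often use $\Phi(R+C)\lesssim\Phi(R)$.

Let $D$ be the Kullback–Leibler divergence. The Bhattacharyya coefficient and the Hellinger distance are
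$$B(q,p)=\int\sqrt{qp},\qquad h(q,p)=\|\sqrt q-\sqrt p\|_2 .$$
Jensen's inequality gives $B\ge e^{-D/2}$, and hence $h^2\le D$. Balls and separated sets in $\mathcal F$ refer to $h$, and $\mathrm{vol}$ denotes Fisher volume. For $q,q'\in\mathcal F$, define
$$J(q,q')=\tfrac12\inf_{s\in\mathcal F}\{D(q\|s)+D(q'\|s)\}.$$

**Lemma 3.1** (Local Geometry). *There are constants $r_1>0$ and $0<r_2\le r_1/4$ with the following properties.*

*(a) $J\ge h^2/4$, and $J\lesssim h^2$ whenever $h\le r_1$.*

*(b) Every ball of radius $r\le r_1$ has volume $\asymp r^\nu$.*

*(c) For each $s\in\mathcal F$ there is an average $\bar s$ of $2\nu$ members of $\mathcal F$, all within distance $r_1/4$ of $s$, such that $q\lesssim\bar s$ pointwise for every $q\in\mathcal F$ with $h(q,s)\le r_2$.*

Appendix A contains the proof. Both families have infinite total volume. The finite vMF value used in [1, Proposition 4.1] results from omitting the polar Jacobian $\lambda^{d-1}$, so it cannot be used to bound the capacity.

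## 4 MDL-Guided Sampling

### 4.1 Preliminary: Code-lengths

For a sequence $\boldsymbol z$ of length $n$ with maximum likelihood fit $\hat q\in\mathcal F$, the NML code-length is
$$\mathcal L(\boldsymbol z)=-\log\hat q(\boldsymbol z)+\log C_n .$$
We treat the complexity terms $C_n$ as given finite numbers, nondecreasing in $n$. Since $\mathcal F$ is an exponential family,
$$\log\hat q(\boldsymbol z)-\log q(\boldsymbol z)=nD(\hat q\|q)\qquad(q\in\mathcal F).\tag{1}$$
If labels $\boldsymbol w$ split $\boldsymbol z$ into clusters $\boldsymbol z_1,\dots,\boldsymbol z_k$, the DNML code-length is $\mathcal L(\boldsymbol z,\boldsymbol w)=\sum_i\mathcal L(\boldsymbol z_i)+\mathcal L(\boldsymbol w)$, where $\mathcal L(\boldsymbol w)$ is the multinomial NML code-length.

### 4.2 Conditions for Repeated Sampling

Take candidates $\boldsymbol z',\boldsymbol z''$ of size $n'$, with fits $\hat q',\hat q''$. By (1), their novelty score is
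$$\mathcal L(\boldsymbol z'\oplus\boldsymbol z'')-\mathcal L(\boldsymbol z')-\mathcal L(\boldsymbol z'')=2n'J(\hat q',\hat q'')+\log (C_{2n'}/C_{n'}^2).$$
The condition of [1] requires this to exceed $2n'\epsilon_1$. With $\epsilon=\epsilon_1-\log(C_{2n'}/C_{n'}^2)/(2n')$, it reads as follows.

**Novelty condition:**
$$J(\hat q',\hat q'')>\epsilon.\tag{2}$$

The reliability condition of [1] is
$$\mathcal L(\boldsymbol z\oplus\boldsymbol z',\boldsymbol w\oplus\boldsymbol w')-\mathcal L(\boldsymbol z,\boldsymbol w)-\mathcal L(\boldsymbol z',\boldsymbol w')\le2(n+n')\epsilon_2,\tag{3}$$
where $\boldsymbol w'$ is one fresh label. With a fresh label, every term $\mathcal L(\boldsymbol z_i)$ and $\mathcal L(\boldsymbol z')$ cancels. Thus (3) accepts either all candidates of size $n'$ or none. We use a condition that does compare the candidate with the existing model.

**Reliability condition:** For a probability density $p$ and a budget $R$,
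$$\log\hat q'(\boldsymbol z')-\log p(\boldsymbol z')\le n'R,\qquad p(\boldsymbol z')=\prod_i p(z_i').\tag{4}$$

When $p$ is the fitted mixture, (4) bounds the excess length of coding the candidate with that mixture. Allowing an arbitrary $p$ also covers the natural repair of (3), in which the candidate joins the existing clusters and these are refitted.

**Proposition 4.1.** *Suppose every existing cluster has a maximum likelihood fit. In the Gaussian family, suppose also that each has more than $(d-1)n'$ points. In (3), let $\boldsymbol z'$ receive arbitrary existing labels in the first term and remain one cluster in the third. Then (3) implies (4) with*
$$R=\frac{2(n+n')\epsilon_2+\log C_{n'}}{n'}+\log Z,$$
*where the density $p$ and the number $Z<\infty$ depend only on $(\boldsymbol z,\boldsymbol w,n')$.*

Appendix B contains the proof.

For large candidates drawn from $q$ and $q'$, conditions (2) and (4) become $J(q,q')>\epsilon$ and $D(q\|p)\le R$. We define the **novelty capacity** $\mathrm{Cap}(p;\epsilon,R)$ as the largest size of a subset of $\mathcal F$ whose members satisfy $D(q\|p)\le R$ and pairwise satisfy $J>\epsilon$. By Lemma 3.1(a), such a subset is $c\sqrt\epsilon$-separated.

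## 5 Theoretical Analysis

Recall that $0<\epsilon\le1$ and $R\ge1$. All the upper bounds rest on the following inequality.

**Theorem 5.1** (Packing a Bhattacharyya Ball). *Let $p$ be any probability density and let $0<\delta\le1$. Every $\delta$-separated subset of*
$$\{q\in\mathcal F:\ B(q,p)\ge e^{-R/2}\}$$
*has at most $C\delta^{-\nu}\Phi(R)$ elements.*

*Proof sketch.* We describe a Gaussian by the images of $d$ reference points and one remaining thickness. Integrating out the thickness cancels the Jacobian and leaves $(\int p)^d=1$. This yields an exact volume identity, valid for every $p$, and an entropy inequality transfers it to $B$. In the vMF–Gaussian family, square roots of densities at different positions and scales are almost orthogonal in each factor, and taking the product costs one logarithm. See Appendix C. $\square$

**Theorem 5.2** (Novelty Capacity). *For every probability density $p$,*
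$$\mathrm{Cap}(p;\epsilon,R)\le C\epsilon^{-\nu/2}\Phi(R).$$
*There is a constant $R_0\ge1$ such that, if $p$ is a mixture of $p_1,\dots,p_k\in\mathcal F$ and $R\ge R_0+2\log k$, then*
$$\mathrm{Cap}(p;\epsilon,R)\ge c\,\epsilon^{-\nu/2}\Phi(R-\log k).$$
*The communities in the lower bound also satisfy $J(q,p_i)>\epsilon$ for all $i$, and they lie in an open subset of $\mathcal F$ on which $q\le e^Rp$ pointwise.*

*Proof sketch.* The upper bound follows from Theorem 5.1. For the lower bound we place narrow communities inside the heaviest component. A Gaussian slab of relative thickness $e^{-R}$ costs about $R$ nats and has about $e^{dR}$ distinguishable positions and tilts. A vMF–Gaussian community has about $e^R$ positions for each of about $R$ ways to divide the budget between radius and angle. See Appendix D. $\square$

Taking $k=1$ gives $\sup_p\mathrm{Cap}(p;\epsilon,R)\asymp\epsilon^{-\nu/2}\Phi(R)$ for $R\ge R_0$.

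The two theorems also settle a list size. Since $\alpha q\le p$ implies $B(q,p)\ge\sqrt\alpha$, a list of $O(\delta^{-\nu}\alpha^{-d})$ Gaussians approximates every Gaussian with $\alpha q\le p$ to Hellinger accuracy $\delta$. The pointwise form of the lower bound, with Lemma 3.1(a), shows that this is optimal for small $\alpha$ and $\delta$.

A rejection sampler might try to exceed the capacity by waiting for atypical candidates. The next theorem bounds its chances at finite sample size.

**Theorem 5.3** (Probability of Exceeding the Capacity). *Fix a density $p$, an integer $n'\ge d+1$ and $u\ge0$. Run any generator of Section 2 for $T$ trials. Let $\mathcal E$ be the event that some set of more than $C\epsilon^{-\nu/2}\Phi(R+u)$ candidates satisfies (4) and pairwise satisfies (2). Then*
$$\mathrm{Prob}[\mathcal E]\le Te^{-n'u/2}.$$

*Proof sketch.* A candidate whose fit has a small Bhattacharyya coefficient with $p$ rarely satisfies (4). Theorem 5.1, applied around the proposal, lets us sum these probabilities over all fits. Applied around $p$, it counts the remaining fits. See Appendix E. $\square$

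In both families $\Phi(R+u)\le e^{du}\Phi(R)$, so $u=(\log K)/d$ gives claim C of Section 1.2. Conversely, draw one candidate from each community in the lower bound of Theorem 5.2. By consistency of maximum likelihood, these candidates satisfy (2) and (4) with probability tending to one as $n'\to\infty$. For a single component, $R\ge R_0$ and large $n'$, the cost therefore changes from one trial per output to $e^{\Omega(n')}$ trials within a constant factor of the capacity.

Finally, we let the mixture absorb each output.

**Theorem 5.4** (Capacity of a Growing Mixture). *Let $p_0$ be any density and $n,n'>0$. Let $q_1,\dots,q_m\in\mathcal F$ pairwise satisfy $J>\epsilon$, and put*
$$p_t=\frac{np_0+n'(q_1+\dots+q_t)}{n+tn'}.$$
*If $\frac1m\sum_{t=1}^mD(q_t\|p_{t-1})\le R$, then $m\le C\epsilon^{-\nu/2}\Phi(R)$.*

*Proof sketch.* The final mixture codes the outputs at least as well, in total, as the successive mixtures did. We apply Theorem 5.2 to it at every budget and integrate. See Appendix F. $\square$

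This order is attained for $R\ge R_0+\log2$. Take $p_0\in\mathcal F$ and $n\ge mn'$, so that $p_t\ge p_0/2$, and use Theorem 5.2. Note that $R$ is a budget per generated node. Keeping $\epsilon_2$ fixed as the graph grows corresponds to increasing $R$.

## 6 Conclusion

In fixed dimension, with reliability measured by excess code-length, the number of mutually novel and reliable communities is bounded independently of the reference density. For $\epsilon\le1$ and large $R$, we found its largest order in both latent models. Adaptive proposals from the component family need exponentially many trials to exceed this order, and absorbing the outputs does not raise it.

We have not tracked how the constants depend on $d$. For $\epsilon>1$ the upper bounds hold with $\epsilon=1$, but we do not know the correct decay in $\epsilon$. The results count latent communities, and the number of distinct decoded graphs is a separate question.

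## Appendix A: Proof of Lemma 3.1

Write $q_\theta=\exp(\langle\theta,S\rangle-\psi(\theta))$ in natural parameters, and let $\|v\|_\theta^2=v^\top\nabla^2\psi(\theta)v$. We first show that, for some constant $r_0>0$,
$$\|u\|_\theta\le r_0\quad\Longrightarrow\quad\theta+u\text{ is a parameter and }\|\cdot\|_{\theta+u}\asymp\|\cdot\|_\theta.\tag{5}$$

Affine maps of $\mathbb R^d$ act transitively on Gaussians. They act linearly on natural parameters and preserve the Fisher metric. So (5) for Gaussians follows from continuity at $N(0,I)$.

For the vMF factor, $\theta=\lambda\mu$. Let $A_d=I_{d/2}/I_{d/2-1}$ be the ratio of modified Bessel functions. The Fisher matrix has eigenvalue $A_d'(\lambda)$ along $\mu$ and $A_d(\lambda)/\lambda$ orthogonally to $\mu$. Both are positive and continuous on $[0,\infty)$. As $\lambda\to\infty$, we have $A_d\to1$ and $\lambda^2A_d'\to(d-1)/2$. With $v_\perp$ the part of $v$ orthogonal to $\mu$, it follows that
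$$\|v\|_\theta\asymp\frac{|v|}{1+\lambda}+\frac{|v_\perp|}{(1+\lambda)^{1/2}}\asymp\frac{|v|}{1+\lambda}+\frac{|\theta\wedge v|}{(1+\lambda)^{3/2}}.\tag{6}$$
If $\|u\|_\theta\le r$, then $|u|\lesssim r(1+\lambda)$ and
$$|u\wedge v|\le|u_\perp||v|+|u||v_\perp|\lesssim r(1+\lambda)^{3/2}\|v\|_\theta .$$
For small $r$, replacing $\theta$ by $\theta+u$ therefore changes the last expression in (6) by a bounded factor. The metric of a product is a direct sum, so (5) holds in both families.

Let $\|v\|_\theta=1$. The function
$$t\mapsto-\log B(q_\theta,q_{\theta+tv})=\tfrac12\psi(\theta)+\tfrac12\psi(\theta+tv)-\psi(\theta+tv/2)$$
is nondecreasing for $t\ge0$, by convexity. By (5) it is $\asymp t^2$ for $t\le r_0$, and so is $D(q_\theta\|q_{\theta+tv})$. Hence
$$h(q_\theta,q_{\theta'})\asymp\min\{1,\|\theta'-\theta\|_\theta\}.\tag{7}$$

(a) For every $s$, we have $D(q\|s)+D(q'\|s)\ge h(q,s)^2+h(q',s)^2\ge h(q,q')^2/2$. For small $h$, the choice $s=q'$ and (7) give $J\lesssim h^2$.

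(b) By (7), a small ball of radius $r$ lies between two $\|\cdot\|_\theta$-ellipsoids with radii $\asymp r$. By (5), their volumes are $\asymp r^\nu$.

(c) Let $s=q_\theta$, and let $e_1,\dots,e_\nu$ be orthonormal for $\|\cdot\|_\theta$. For a small constant $\rho$, let $\bar s$ be the average of the densities $q_{\theta\pm\rho e_i}$. If $r_2$ is small and $h(q_{\theta+v},s)\le r_2$, then $v$ lies in the convex hull of the vectors $\pm\rho e_i$. Now
$$q_{\theta+v}=s\exp\{\langle v,S-E_sS\rangle-D(s\|q_{\theta+v})\}.$$
The linear term is largest at a vertex of the hull. The divergence is nonnegative at $v$ and bounded at the vertices. Hence $q_{\theta+v}\lesssim\bar s$. $\square$

## Appendix B: Proof of Proposition 4.1

Let $f(x,j;\vartheta)$ be the joint density of a point and its label in the $k$-component mixture, and let $\hat\vartheta$ be its fit to $(\boldsymbol z,\boldsymbol w)$. Define
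$$F(x)=\sup_{j,\vartheta}\ f(x,j;\vartheta)\left(\frac{f(\boldsymbol z,\boldsymbol w;\vartheta)}{f(\boldsymbol z,\boldsymbol w;\hat\vartheta)}\right)^{1/n'},\qquad Z=\int F,\qquad p=F/Z.$$
For every labeling $\boldsymbol w'$ and every $\vartheta$,
$$f(\boldsymbol z\oplus\boldsymbol z',\boldsymbol w\oplus\boldsymbol w';\vartheta)\le f(\boldsymbol z,\boldsymbol w;\hat\vartheta)\prod_iF(z_i').$$
The complexity terms are nondecreasing. So the left side of (3) is at least
$$-\sum_i\log F(z_i')+\log\hat q'(\boldsymbol z')-\log C_{n'},$$
which gives (4) provided $Z<\infty$.

Let $\hat p_j$ be the fit of cluster $j$, and let $\eta_j=|\boldsymbol z_j|/n'$. By (1),
$$F(x)\le\max_j\ \sup_{s\in\mathcal F}s(x)e^{-\eta_jD(\hat p_j\|s)} .$$
The supremum is attained by matching the moments of $(\eta_j\hat p_j+\delta_x)/(1+\eta_j)$, and it factorizes in the product family. For a Gaussian factor with $\hat p_j$ standardized, it equals a constant (depending on $\eta_j$) times
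$$\big(1+|x|^2/(1+\eta_j)\big)^{-(1+\eta_j)/2}.$$
This is always integrable on $\mathbb R$, and it is integrable on $\mathbb R^d$ when $\eta_j>d-1$. For the vMF factor, the matched mean has norm bounded away from one uniformly in $x$, so the supremum is bounded on the sphere. $\square$

## Appendix C: Proof of Theorem 5.1

### C.1 The Gaussian family

Write points of $\mathbb R^d$ as $y=(y',y^{(d)})$, with $y'\in\mathbb R^{d-1}$. Consider the group of affine maps
$$My=(v+Ay',\ a+b^\top y'+\sigma y^{(d)}),\qquad A\in GL_{d-1},\quad\sigma>0,$$
with the measure
$$d\omega=|\det A|^{-d}\,\sigma^{-d-1}\,dv\,dA\,da\,db\,d\sigma .$$
For $d=1$, omit $v,A,b$. Left multiplication by $M_0$ has Jacobian $|\det A_0|^d\sigma_0^{d+1}$, so $\omega$ is a left Haar measure.

Let $q_M$ be the image of $N(0,I)$ under $M$. The group acts transitively on Gaussians, has compact stabilizer, and preserves Fisher volume. By uniqueness of invariant measures, the image of $\omega$ under $M\mapsto q_M$ is a constant multiple of $\mathrm{vol}$.

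Put $g_M(y)=\sqrt{\sigma|\det A|\,p(My)}$. For $\boldsymbol y=(y_1,\dots,y_d)$, let $\Delta(\boldsymbol y)$ be the absolute determinant of the $d\times d$ matrix with rows $(1,y_i')$.

**Step 1: an exact identity.** *If $\Delta(\boldsymbol y)>0$ and $u>0$, then*
$$\omega\Big\{M:\ \Delta(\boldsymbol y)^d\prod_{i=1}^dg_M(y_i)^2>u\Big\}=\frac1{d\cdot u}.\tag{8}$$

For fixed $\sigma$, change variables from $(v,A,a,b)$ to the points $x_i=My_i$. Each of the $d$ coordinates contributes a factor $\Delta(\boldsymbol y)$ to the Jacobian. Since $\Delta(\boldsymbol x)=|\det A|\,\Delta(\boldsymbol y)$, we obtain
$$d\omega=\Delta(\boldsymbol x)^{-d}\,\sigma^{-d-1}\,d\boldsymbol x\,d\sigma .$$
The event in (8) becomes $\sigma^d\Delta(\boldsymbol x)^d\prod_ip(x_i)>u$. Integrating over $\sigma$ leaves $(d\cdot u)^{-1}\int\prod_ip(x_i)\,d\boldsymbol x$, which proves (8).

**Step 2: removing the determinant.** Let $\gamma=N(0,4I)$ and $\beta=1-1/(4d)$. *For every measurable $g\ge0$ and independent $Y_i\sim\gamma$,*
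$$(E_\gamma g)^{2d\beta}\lesssim E\,U^\beta,\qquad U=\Delta(\boldsymbol Y)^{d-1/2}\prod_{i=1}^dg(Y_i)^2.\tag{9}$$

Let $\Delta_j$ be the absolute leading minor of order $j+1$ of the matrix defining $\Delta$. Thus $\Delta_0=1$ and $\Delta_{d-1}=\Delta$. Expanding in the bottom right entry gives, almost surely,
$$\Delta_j=\Delta_{j-1}\,\big|Y_{j+1}^{(j)}-\xi_j\big|,\tag{10}$$
where $\xi_j$ depends only on $Y_1,\dots,Y_j$ and the first $j-1$ coordinates of $Y_{j+1}$. For $W\sim N(0,4)$ and $0<\alpha<1$, we have $\sup_\xi E|W-\xi|^{-\alpha}<\infty$. Successive conditioning in (10) therefore gives
$$E\,\Delta(\boldsymbol Y)^{-1/2}<\infty.\tag{11}$$

By monotone convergence, it suffices to prove (9) for bounded $g$ with $E_\gamma g>0$. Define
$$\rho=\frac{g\gamma}{E_\gamma g},\qquad H=D(\rho\|\gamma)=E_\rho\log g-\log E_\gamma g .$$
Let $E_\rho$ also denote expectation over independent $Y_i\sim\rho$. Since $\rho/\gamma$ is bounded, each $\log\Delta_j$ is integrable.

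Let $H_j$ be the conditional divergence of coordinate $j$ under $\rho$, given the earlier coordinates, from $N(0,4)$. The chain rule gives $\sum_{j<d}H_j\le H$. Apply the variational inequality $E_Qf\le D(Q\|P)+\log E_Pe^f$ to the conditional law of $Y_{j+1}^{(j)}$, with $f=-\beta\log|\cdot-\xi_j|$. Averaging gives
$$-\beta E_\rho\log\big|Y_{j+1}^{(j)}-\xi_j\big|\le H_j+C .$$
Summing over $j$ and using (10), we get $\beta E_\rho\log\Delta\ge-H-C$. A second use of the variational inequality now gives
$$\begin{aligned}\log E\,U^\beta&\ge\beta E_\rho\log U-dH\\&\ge-(d-\tfrac12)H+2d\beta\,(H+\log E_\gamma g)-dH-C\\&=2d\beta\log E_\gamma g-C,\end{aligned}$$
because $2d\beta=2d-\frac12$. This proves (9).

**Step 3: a volume bound.** Let $U_M$ be the variable $U$ for $g=g_M$. By (8) and (11),
$$(\omega\otimes\gamma^{\otimes d})\{U_M>u\}=\frac{E\Delta^{-1/2}}{d\cdot u}\le\frac Cu .$$
Take a subset of $\{M:E_\gamma g_M\ge t\}$ of finite measure $V$. Integrating (9) over it gives
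$$t^{2d\beta}V\lesssim\int_0^\infty\beta u^{\beta-1}\min\{V,C/u\}\,du\lesssim V^{1-\beta}.$$
Since $\omega$ is $\sigma$-finite, it follows that
$$\omega\{M:E_\gamma g_M\ge t\}\lesssim t^{-2d}.\tag{12}$$

**Step 4: packing.** For $q=N(\mu,\Sigma)$, let $q^+=N(\mu,2\Sigma)$. A change of variables shows that $B(q_M^+,p)$ is a constant multiple of $E_\gamma g_M$.

If $\tilde q$ is Gaussian and $h(q,\tilde q)\le c$, then $\tilde q\lesssim q^+$. Indeed, we may take $q=N(0,I)$, and (7) then puts the parameters of $\tilde q$ close to $(0,I)$.

Now take $N$ points of the separated set in the theorem. The balls of radius $c\delta$ around them are disjoint, and every $q$ in these balls satisfies $B(q^+,p)\gtrsim e^{-R/2}$. Lemma 3.1(b) and (12) give $N\delta^\nu\lesssim e^{dR}$. $\square$

### C.2 The vMF–Gaussian family

Each factor is a density on a space of dimension $\kappa\in\{1,d-1\}$, with a center $x$ and a width $\tau$. The width is $\sigma$ for the radius and $(1+\lambda)^{-1/2}$ for the angle. In both cases the density at $y$ is
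$$\asymp\tau^{-\kappa}\exp\big(-|y-x|^2/(2\tau^2)\big).\tag{13}$$

**Step 1: one factor.** For each integer $j$ (with $j\ge0$ on the sphere), fix a maximal $2^{-j}$-separated set of points in the Euclidean distance. For $x$ in this set, the *cell* $I=(j,x)$ consists of the densities with width in $(2^{-j-1},2^{-j}]$ and center within $2^{-j}$ of $x$. The cells cover the factor family. By (13), every $q\in I$ satisfies
$$\sqrt{q(y)}\lesssim f_I(y):=2^{j\kappa/2}\exp(-4^j|y-x|^2/8).$$
Let $I'=(j',x')$ with $j'\le j$. Then
$$4^j|y-x|^2+4^{j'}|y-x'|^2\ge\tfrac124^j|y-x|^2+\tfrac144^{j'}|x-x'|^2,$$
so
$$\langle f_I,f_{I'}\rangle\lesssim2^{-(j-j')\kappa/2}\exp(-4^{j'}|x-x'|^2/32).$$
The sum of the right side over $x'$ and over $j'\le j$ is $O(1)$. Charging each pair to its finer cell, we obtain for every finite set $\mathcal A$ of cells
$$\Big\|\sum_{I\in\mathcal A}f_I\Big\|_2^2\lesssim|\mathcal A|.\tag{14}$$

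**Step 2: the product.** Let $\mathcal A$ be a set of $N$ product cells $(I,K)$, and let $N_I$ count those with first entry $I$. Cauchy–Schwarz and (14) in the second factor give
$$\Big\|\sum_{(I,K)\in\mathcal A}f_I\otimes f_K\Big\|_2\lesssim\Big\|\sum_I\sqrt{N_I}\,f_I\Big\|_2 .$$
Group the cells $I$ into the classes $\mathcal A_l=\{I:2^l\le N_I<2^{l+1}\}$, for $0\le l\le\log_2N$. By the triangle inequality and (14), the right side is
$$\lesssim\sum_l\sqrt{2^l|\mathcal A_l|}\lesssim\sqrt{N\log(2N)} .$$
Suppose each cell of $\mathcal A$ contains some $q$ with $B(q,p)\ge e^{-R/2}$. Pairing the sum with the unit vector $\sqrt p$ gives $Ne^{-R/2}\lesssim\sqrt{N\log(2N)}$. Hence $N\lesssim Re^R$.

**Step 3: packing one cell.** In a product cell with radial level $i$ and angular level $j$, equations (6) and (7) give
$$h\lesssim2^i|a-a'|+2^i|\sigma-\sigma'|+4^{-j}|\lambda-\lambda'|+2^j|\mu-\mu'| .$$
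After this rescaling, the parameters range over three bounded intervals and a spherical cap of bounded radius. So the cell contains $O(\delta^{-(d+2)})$ points of a $\delta$-separated set. Multiplying by $N$ proves the theorem. $\square$

## Appendix D: Proof of Theorem 5.2

Since $D(q\|p)\le R$ implies $B(q,p)\ge e^{-R/2}$, the upper bound is Theorem 5.1 with $\delta=c\sqrt\epsilon$. We turn to the lower bound.

**Step 1: a net.** Fix a maximal $r_2$-separated set $\mathcal N\subset\mathcal F$. We claim that, for every density $f$ and every $x\ge1$,
$$\#\{s\in\mathcal N:\ B(\bar s,f)\ge e^{-x/2}\}\lesssim\Phi(x).\tag{15}$$
For such an $s$, one of the $2\nu$ densities averaged in $\bar s$ lies in the set $\{q:B(q,f)\ge e^{-x/2}/\sqrt{2\nu}\}$. By Theorem 5.1, this set is covered by $O(\Phi(x))$ balls of radius $r_1/4$. Thus $s$ lies in one of the concentric balls of radius $r_1/2$. By Lemma 3.1(b), each of these contains $O(1)$ points of $\mathcal N$.

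**Step 2: the volume excluded by one community.** We claim that, for every $q\in\mathcal F$,
$$\mathrm{vol}\{q':J(q,q')\le\epsilon\}\lesssim\epsilon^{\nu/2}.\tag{16}$$
For $\epsilon\le r_1^2/4$, this follows from Lemma 3.1(a) and (b). It remains to bound the volume by a constant when $\epsilon=1$.

If $J(q,q')\le1$, some member of $\mathcal F$ has Bhattacharyya coefficient at least $e^{-3/2}$ with both $q$ and $q'$. Let $s\in\mathcal N$ be within $r_2$ of that member, and let $s'\in\mathcal N$ be within $r_2$ of $q'$. Lemma 3.1(c) gives $B(\bar s,q)\gtrsim1$ and $B(\bar s',\bar s)\gtrsim1$. By (15), there are $O(1)$ choices of $s$, and then $O(1)$ choices of $s'$. So $q'$ lies in a union of $O(1)$ balls of radius $r_2$, which proves (16).

**Step 3: a large reliable set.** Let $p_1\in\mathcal F$, and let $R'$ exceed a large constant. We construct an open set $\Omega\subset\mathcal F$ with
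$$\mathrm{vol}(\Omega)\gtrsim\Phi(R'),\qquad q\le e^{R'}p_1\quad\text{for all }q\in\Omega .$$

*Gaussian family.* By affine invariance, take $p_1=N(0,I)$. Let $\Omega$ consist of the densities $q_M$ of Appendix C.1 with
$$|v|,|a|<1,\qquad\|A-I/2\|,|b|<1/20,\qquad\sigma_0<\sigma<2\sigma_0,$$
where $\sigma_0<1/40$. These densities have $|\mu|^2<2$ and $\Sigma\preceq I/2$. Therefore
$$\frac{q_M(x)}{p_1(x)}\le\frac{\exp(|x|^2/2-|x-\mu|^2)}{\sigma|\det A|}\le\frac{e^{|\mu|^2}}{\sigma|\det A|}\lesssim\frac1{\sigma_0}.$$
The formula for $\omega$ gives $\mathrm{vol}(\Omega)\gtrsim\sigma_0^{-d}$. Take $\sigma_0=Ce^{-R'}$.

*vMF–Gaussian family.* Consider a factor of $p_1$ with center $x_1$, width $\tau_1$ and dimension $\kappa$. For $i\ge1$, take the densities with
$$|x-x_1|<\tau_1,\qquad2^{-i-1}<\tau/\tau_1<2^{-i}.$$
By (13) and $|y-x_1|^2\le2|y-x|^2+2\tau_1^2$, their ratio to this factor of $p_1$ is $O(2^{i\kappa})$. By the Fisher eigenvalues in Appendix A, the volume element here is $\asymp\tau^{-\kappa-1}d\tau\,dx$, as it is for the radial Gaussian. So these densities have volume $\asymp2^{i\kappa}$.

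For an integer $L\ge d$, let $\Omega$ be the union of the products of radial level $i\ge1$ and angular level $j\ge1$ with $i+(d-1)j=L$. There are $\asymp L$ disjoint products, each of volume $\asymp2^L$, and $q\lesssim2^Lp_1$ on all of them. Choose $2^L$ to be a small constant multiple of $e^{R'}$, up to a factor of two.

**Step 4: selection.** Let $p_1$ be the heaviest component of $p$, so that $p_1\le kp$. Put $R'=R-\log k\ge R_0+\log k$. Then $q\le e^Rp$ on $\Omega$, and $\mathrm{vol}(\Omega)\gtrsim e^{R_0}k$.

By (16), for large $R_0$ the sets $\{J(p_i,\cdot)\le\epsilon\}$ occupy at most half of the volume of $\Omega$. Choose points from the rest one at a time, deleting $\{J(q,\cdot)\le\epsilon\}$ after choosing $q$. By (16), this continues for $\gtrsim\epsilon^{-\nu/2}\Phi(R')$ steps. $\square$

## Appendix E: Proof of Theorem 5.3

Consider one trial, and condition on the past and on its proposal $q$. The fit $\hat q$ exists almost surely because $n'\ge d+1$. For $s\in\mathcal N$, let $\mathcal E_s$ be the event that (4) holds and $h(\hat q,s)\le r_2$.

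On $\mathcal E_s$, we have $\hat q\lesssim\bar s$ by Lemma 3.1(c). Together with (4), this gives
$$\hat q(\boldsymbol z')\le C^{n'}e^{n'R/2}\prod_i\sqrt{\bar s(z_i')p(z_i')},\qquad e^{-D(\hat q\|q)}\le B(\hat q,q)^2\lesssim B(\bar s,q)^2 .$$
By (1), $q(\boldsymbol z')=\hat q(\boldsymbol z')e^{-n'D(\hat q\|q)}$. Integrating over $\mathcal E_s$ yields
$$\mathrm{Prob}[\mathcal E_s]\le\big(Ce^{R/2}B(\bar s,p)\big)^{n'}B(\bar s,q)^{2n'}.\tag{17}$$
We have $\Phi(j)\le e^{dj}$ and $n'\ge d+1$. Hence (15), with $f=q$, gives
$$\sum_{s\in\mathcal N}B(\bar s,q)^{2n'}\lesssim\sum_{j\ge1}\Phi(j)e^{-n'(j-1)}\lesssim1.\tag{18}$$

Call $s$ *remote* if $B(\bar s,p)<e^{-(R+u+C_1)/2}$. For a large constant $C_1$, equations (17) and (18) show that $\mathcal E_s$ occurs for some remote $s$ with probability at most $e^{-n'u/2}$. Over $T$ trials, this probability is at most $Te^{-n'u/2}$.

Outside that event, the fit of every reliable candidate lies within $r_2$ of a net point that is not remote. By (15), with $f=p$, there are $O(\Phi(R+u))$ such points. By Lemma 3.1(a) and (b), the ball of radius $r_2$ around each contains $O(\epsilon^{-\nu/2})$ pairwise novel fits. $\square$

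## Appendix F: Proof of Theorem 5.4

For a density $f$, put
$$G_t(f)=\frac n{n'}D(p_0\|f)+\sum_{i\le t}D(q_i\|f).$$
Then $G_t(f)=G_t(p_t)+(t+n/n')D(p_t\|f)$, so $p_t$ minimizes $G_t$. Therefore
$$G_t(p_t)\le G_t(p_{t-1})=G_{t-1}(p_{t-1})+D(q_t\|p_{t-1}).$$
Since $G_0(p_0)=0$, summing over $t$ gives $\sum_iD(q_i\|p_m)\le mR$.

Let $K=C\epsilon^{-\nu/2}$, with the constant of Theorem 5.2. If $m\le K\Phi(1)$, we are done. Otherwise define $x_0>1$ by $m=K\Phi(x_0)$. For $1\le x\le x_0$, Theorem 5.2 shows that the fraction of indices with $D(q_i\|p_m)\le x$ is at most $\Phi(x)/\Phi(x_0)\le e^{x-x_0}$. Hence
$$R\ge\frac1m\sum_iD(q_i\|p_m)\ge\int_1^{x_0}(1-e^{x-x_0})\,dx\ge x_0-2 .$$
Thus $m\le K\Phi(R+2)\lesssim\epsilon^{-\nu/2}\Phi(R)$. $\square$
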